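\documentclass[10pt]{article}
\usepackage[centertags]{amsmath}
\usepackage{amsfonts,amssymb,amsthm}
\allowdisplaybreaks[4]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}
\title{\bf\Large Necessary and sufficient conditions for the asymptotic independence of extreme order statistics and partial sums of i.i.d. random variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
{\bf Abstract:}\ For an i.i.d. sequence with an arbitrary non-degenerate distribution, the $k$ largest observations ($k$ fixed) are shown to be asymptotically independent of the partial sum if and only if $x^2P(X>x)=o(E\min(X^2,x^2))$. Necessary and sufficient conditions are also obtained for the exceedances of any levels whose exceedance probability tends to zero. For centered distributions attracted both to the normal law and to an extreme value law, the leading term of the vanishing dependence is computed. An almost sure version of the independence is included.
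\end{quote}

\section{Introduction}

How much the largest observations of a sample reveal about its sum is an old question, going back to Tiago de Oliveira (1962), Rosengard (1962) and Rossberg (1965). Let $X,X_1,X_2,\ldots$ be i.i.d. with non-degenerate distribution function $F$. Write $S_n=X_1+\cdots+X_n$, and let $M_n^{(1)}\ge\cdots\ge M_n^{(n)}$ be the ordered sample. The usual assumption on the extremes is that, for some $a_n>0$ and $b_n\in\R$,
\begin{equation}\label{mda}
\lim_{n\to\infty}P\big(a_n(M_n^{(1)}-b_n)\le x\big)=G(x),
\end{equation}
where $G$ is the Gumbel law $\Lambda$, a Fr\'echet law $\Phi_\alpha$ or a Weibull law $\Psi_\alpha$. Chow and Teugels (1979) found the joint limit law of $M_n^{(1)}$ and $S_n$ when (\ref{mda}) holds and $F$ is attracted to a stable law. Its components are independent if that stable law is normal.

Li and Tan (2023) passed from the maximum to the point process of exceedances of $u_n(x)=x/a_n+b_n$. Assuming $EX=0$, $EX^2=1$ and (\ref{mda}), with $\alpha>2$ in the Fr\'echet case, they proved that this process is asymptotically independent of $S_n/\sqrt n$. In particular, for fixed $k$,
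\begin{equation}\label{LT}
P\big(M_n^{(k)}\le u_n(x),\,S_n\le y\sqrt n\big)\to \Phi(y)\,G(x)\sum_{i=0}^{k-1}\frac{(-\log G(x))^i}{i!},
\end{equation}
where $\Phi$ is the standard normal distribution function. They also gave an almost sure version, extending Peng et al. (2009), and noted that their method does not reach $\alpha=2$.

Other work weakens the independence of the observations. Anderson and Turkman (1991) and Hsing (1995a) treated strongly mixing sequences with asymptotically normal sums, and Hsing (1995b) replaced the maximum by the occurrences of rare values. Hu et al. (2009) studied exceedance processes of Gaussian sequences. Recently Shi (2026) gave general sufficient conditions for sum--maximum independence, based on Bonferroni inequalities and on proxies for the sum that are independent of finitely many exceedances. For i.i.d. samples, Cs\"org\H{o} et al. (1986, 1988) studied the closely related question of which order statistics produce a limit law of the sum. Falk and Kohne (1986) and Falk and Reiss (1988) obtained sharp rates for the independence of two groups of order statistics.

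This paper stays with i.i.d. samples and has three aims. The first is to decide, for every non-degenerate $F$, when asymptotic independence holds. No moment condition or limit law is assumed. For fixed $k$ the answer is the one-sided condition
\begin{equation}\label{T}
\lim_{x\to\infty}\frac{x^2P(X>x)}{E\min(X^2,x^2)}=0
\end{equation}
(Theorem 2.1). Theorem 2.3 gives the answer for any levels $u_n$ with $P(X>u_n)\to0$, so the expected number of exceedances may grow at any rate $o(n)$. There the times of the exceedances and their heights obey different criteria.

The second aim is to measure the remaining dependence when $F$ is centered and attracted to the normal law (Theorem 2.5). For example, under the assumptions of Li and Tan alone, with $\tau=-\log G(x)\in(0,\infty)$ and $\varphi=\Phi'$, we obtain
\begin{align}
&P\big(M_n^{(k)}\le u_n(x),\,S_n\le y\sqrt n\big)-P\big(M_n^{(k)}\le u_n(x)\big)P(S_n\le y\sqrt n)\nonumber\\
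&\qquad=\frac{u_n(x)}{(1-\gamma)\sqrt n}\left(\varphi(y)\frac{\tau^ke^{-\tau}}{(k-1)!}+o(1)\right),\label{second}
\end{align}
where $\gamma=1/\alpha$ if $G=\Phi_\alpha$ and $\gamma=0$ otherwise. No third moment or smoothness condition is needed. With the appropriate norming the result also covers $\alpha=2$, with finite or infinite variance. The third aim is an almost sure version under (\ref{T}) alone (Theorem 3.1).

The proofs use classical tools: the Efron--Stein inequality, Hoeffding's decomposition, Esseen's concentration inequality, and the Fourier method of Gnedenko and Stone for local limit theorems. The main step is a pair of distribution-free inequalities, Lemma 2.8.

\section{The weak limit theorems}

Since $S_n$ need not have a limit law, we measure dependence without norming constants. For a $\sigma$-field $\cG$ put
\begin{align*}
\rho_n(\cG)&=\sup_{D\in\cG,\,y\in\R}|P(D,\,S_n\le y)-P(D)P(S_n\le y)|,\\
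\Delta_n(\cG)&=E\sup_{y\in\R}|P(S_n\le y\mid\cG)-P(S_n\le y)|.
\end{align*}
Then
\begin{equation}\label{rho}
2\rho_n(\cG)=\sup_yE|P(S_n\le y\mid\cG)-P(S_n\le y)|\le\Delta_n(\cG).
\end{equation}
We call $\cG_n$ and $S_n$ \emph{asymptotically independent} if $\rho_n(\cG_n)\to0$. Three $\sigma$-fields are considered:
\begin{gather*}
\cN_n(u)=\sigma\big(I(X_i>u),\,i\le n\big),\qquad \cE_n(u)=\sigma\big(\max(X_i,u),\,i\le n\big),\\
\cM_{n,k}=\sigma\big(M_n^{(1)},\ldots,M_n^{(k)}\big).
\end{gather*}
The first is generated by the point process of exceedances $\sum_{i\le n}I(X_i>u)\delta_{i/n}$. The second also records their heights, and so determines the exceedance processes of all levels above $u$.

Let $x_F=\sup\{x:F(x)<1\}$, $U(t)=\inf\{x:F(x)\ge1-1/t\}$ and
\[
L(x)=E\min(X^2/x^2,1),\qquad x>0.
\]
The function $L$ is continuous and eventually decreases strictly to $0$, while $x^2L(x)$ is positive and nondecreasing. For large $t$ define $\lambda(t)$ by $tL(\lambda(t))=1$. Then $\lambda(t)^2\ge ct$. Here and below $c,C$ are positive constants that may depend on $F$, except in Lemma 2.8. Condition (\ref{T}) says that $P(X>x)=o(L(x))$.

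The main results are as follows.

\medskip
\textbf{Theorem 2.1}. {\sl For every non-degenerate $F$ the following are equivalent.

(i) Condition (\ref{T}) holds.

(ii) $\Delta_n(\cE_n(u_n))\to0$ for all levels $u_n$ with $\sup_n nP(X>u_n)<\infty$.

(iii) $\rho_n(\cM_{n,k})\to0$ for every fixed $k\ge1$.

(iv) For some fixed $k\ge1$,
\[
\sup_{x,y}\big|P(M_n^{(k)}\le x,\,S_n\le y)-P(M_n^{(k)}\le x)P(S_n\le y)\big|\to0.
\]}

\textbf{Corollary 2.2}. {\sl Assume (\ref{mda}). Then $\rho_n(\cN_n(u_n(x)))\to0$ for all $x$ with $0<G(x)<1$ if and only if (\ref{T}) holds. In that case, for such $x$, fixed $k$, and any $y_n$ with $P(S_n\le y_n)\to\theta$,
\begin{equation}\label{joint}
P\big(M_n^{(k)}\le u_n(x),\,S_n\le y_n\big)\to\theta\,G(x)\sum_{i=0}^{k-1}\frac{(-\log G(x))^i}{i!}.
\end{equation}}

The next theorem allows an unbounded number of exceedances. Write $p_n=P(X>u_n)$, and let $Z$ have the conditional law of $X$ given $X>u_n$. If $p_n=0$, the expressions in (\ref{CN}) and (\ref{CE}) are read as $0$.

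\medskip
\textbf{Theorem 2.3}. {\sl Let $F$ be non-degenerate and $p_n\to0$.

(a) Each of $\rho_n(\cN_n(u_n))\to0$ and $\Delta_n(\cN_n(u_n))\to0$ is equivalent to
\begin{equation}\label{CN}
np_n\left(E\min\Big(\frac{|Z|}{\lambda(n/K)},1\Big)\right)^2\to0\quad\text{for every }K\ge1.
\end{equation}

(b) Each of $\rho_n(\cE_n(u_n))\to0$ and $\Delta_n(\cE_n(u_n))\to0$ is equivalent to
\begin{equation}\label{CE}
np_n\,E\min\Big(\frac{Z^2}{\lambda(n/K)^2},1\Big)\to0\quad\text{for every }K\ge1.
\end{equation}

(c) If $F$ is continuous, $k_n\to\infty$ and $k_n/n\to0$, then $\rho_n(\cM_{n,k_n})\to0$ if and only if (\ref{CE}) holds with $u_n=U(n/k_n)$.}

\medskip
\textbf{Remark 2.4}. If $EX^2<\infty$, the expression in (\ref{CE}) is at most $CKE[X^2;X>u_n]$, so (\ref{CE}) holds whenever $p_n\to0$. This contains the independence assertions in Theorems 2.1 and 2.3--2.5 of Li and Tan (2023). Condition (\ref{T}) holds throughout the domain of attraction of the normal law. It also holds whenever $x^2P(X>x)\to0$, however heavy or irregular the left tail may be.

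\medskip
For the size of the dependence we assume that
\begin{equation}\label{DA}
EX=0\quad\text{and}\quad V(x)=E[X^2;|X|\le x]\ \text{ is slowly varying at infinity},
\end{equation}
that is, $F$ is centered and attracted to the normal law. Put $s_n=\lambda(n)$. If $EX^2=1$, then $s_n\sim\sqrt n$.

\medskip
\textbf{Theorem 2.5}. {\sl Assume (\ref{DA}), $0<p_n\to0$ and (\ref{CE}). Let $W_n=E[S_n\mid\cE_n(u_n)]/s_n$, let $W_n'$ be an independent copy of it, and put $r_n=E\min(|W_n-W_n'|,1)$. Then $r_n\to0$ and
\begin{equation}\label{exp}
E\sup_y\Big|P\big(S_n\le s_ny\mid\cE_n(u_n)\big)-P(S_n\le s_ny)-\Phi(y-W_n)+E\Phi(y-W_n)\Big|=o(r_n).
\end{equation}
In particular, $r_n/6\le\Delta_n(\cE_n(u_n))\le2r_n$ for large $n$.}

\medskip
\textbf{Corollary 2.6}. {\sl Assume (\ref{DA}) and (\ref{mda}). Put $\gamma=1/\alpha$ if $G=\Phi_\alpha$, and $\gamma=0$ otherwise.

(a) If $np_n\to\tau\in(0,\infty)$, then for fixed $k$, uniformly in $y$,
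\begin{align*}
&P(M_n^{(k)}\le u_n,\,S_n\le s_ny)-P(M_n^{(k)}\le u_n)P(S_n\le s_ny)\\
&\qquad=\frac{u_n}{(1-\gamma)s_n}\left(\varphi(y)\frac{\tau^ke^{-\tau}}{(k-1)!}+o(1)\right).
\end{align*}

(b) Let $np_n\to\infty$, $p_n\to0$ and $\sigma_n^2=nE[X^2;u_n<X\le U(n)]$. Then $\cE_n(u_n)$ and $S_n$ are asymptotically independent if and only if $\sigma_n/s_n\to0$, and in that case
\[
\Delta_n(\cE_n(u_n))\sim\frac{\sigma_n}{\pi s_n}.
\]
If $\gamma<1/2$, then $\sigma_n^2\sim np_nu_n^2/(1-2\gamma)$.}

\medskip
\textbf{Remark 2.7}. Part (a) contains (\ref{second}). To illustrate the case $\alpha=2$, let $X$ be centered and bounded below, with $P(X>x)\sim x^{-2}$, and let $np_n\to\infty$, $p_n\to0$. Then $s_n^2\sim n\log n$ and $\sigma_n^2\sim n\log(np_n)$. Hence $\cE_n(u_n)$ is asymptotically independent of $S_n$ exactly when $np_n=n^{o(1)}$, and then
\[
\Delta_n(\cE_n(u_n))\sim\frac1\pi\sqrt{\frac{\log(np_n)}{\log n}}.
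\]
In contrast, $EZ\sim2p_n^{-1/2}$, so the expression in (\ref{CN}) is $O(1/\log n)$. Thus $\cN_n(u_n)$ is asymptotically independent of $S_n$ for all these levels.

\medskip
The proofs rest on four lemmas. The first two concern arbitrary marks attached to the summands. Let $\xi(x)=\max(-1,\min(x,1))$.

\medskip
\textbf{Lemma 2.8}. {\sl Let $(X_i,T_i)$, $i\le n$, be independent copies of $(X,T)$, where $T$ takes values in any measurable space, and let $\cG=\sigma(T_1,\ldots,T_n)$. For $\lambda>0$ put
\begin{gather*}
g=E[\xi(X/\lambda)\mid T],\qquad q=E[\xi(X/\lambda)^2\mid T],\\
A=n\Var g+nEq^2,\qquad B=nL(\lambda).
\end{gather*}
There is an absolute constant $C$ such that
\begin{align}
\Delta_n(\cG)&\le C\Big(A^{1/3}+\big(n\Var\xi(X/\lambda)\big)^{-1/2}\Big),\label{up}\\
A&\le Ce^{32B}\big(\rho_n(\cG)+B^2/n\big)\qquad\text{if }n\ge8B.\label{low}
\end{align}}

\textbf{Proof.} By scaling take $\lambda=1$. For $\psi\in C^2(\R)$ let $\|\psi\|$ be the largest of the supremum norms of $\psi,\psi',\psi''$. Considering $|x|\le1$ and $|x|>1$ separately gives
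\begin{equation}\label{taylor}
|\psi(x)-\psi(0)-\psi'(0)\xi(x)|\le3\|\psi\|\,\xi(x)^2.
\end{equation}
Consequently
\begin{equation}\label{one}
\Var E[\psi(X)\mid T]\le18\|\psi\|^2A/n.
\end{equation}

\emph{Proof of (\ref{up}).} Fix a $C^2$ distribution function $h$ with $h(-1)=0$ and $h(1)=1$. Define the continuous distribution functions
\[
\widehat\Gamma(y)=E[h(y-S_n)\mid\cG],\qquad\Gamma(y)=Eh(y-S_n).
\]
With all marks except $T_i$ held fixed, $\widehat\Gamma(y)$ has the form $E[\psi(X_i)\mid T_i]$ with $\|\psi\|\le\|h\|$. The inequality of Efron and Stein (1981) and (\ref{one}) therefore give
\[
\Var\widehat\Gamma(y)\le\sum_{i=1}^nE\Var\big(\widehat\Gamma(y)\mid T_j,\,j\ne i\big)\le CA\qquad\text{for all }y.
\]
Suppose $\widehat\Gamma(y_0)-\Gamma(y_0)=a>0$. Then $\Gamma(y_0)+a\le1$, and for $y\ge y_0$ we have $\widehat\Gamma(y)-\Gamma(y)\ge a-(\Gamma(y)-\Gamma(y_0))$. Hence $\int(\widehat\Gamma-\Gamma)^2d\Gamma\ge a^3/3$. A negative difference is treated in the same way, using $y\le y_0$. Thus $\eta=\sup_y|\widehat\Gamma(y)-\Gamma(y)|$ satisfies
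\[
E\eta^3\le3\int\Var\widehat\Gamma(y)\,d\Gamma(y)\le CA.
\]
Next,
\[
I(S_n\le y-2)\le h(y-1-S_n)\le I(S_n\le y)\le h(y+1-S_n)\le I(S_n\le y+2),
\]
so $\Delta_n(\cG)\le E\eta+\sup_yP(y\le S_n\le y+2)$. The concentration inequality of Esseen (1968) states that
\[
\sup_yP(y\le S_n\le y+l)\le C\big(nE\min((X_1-X_2)^2/l^2,1)\big)^{-1/2},\qquad l>0.
\]
Since $\min((X_1-X_2)^2/4,1)\ge(\xi(X_1)-\xi(X_2))^2/4$, we obtain (\ref{up}).

\emph{Proof of (\ref{low}).} Let $h$ now be any $C^1$ function with $h(\infty)=0$, $|h|\le1$ and $\int|h'|\le4$. From $h(S_n)=-\int h'(y)I(S_n\le y)\,dy$ and (\ref{rho}),
\[
\Var E[h(S_n)\mid\cG]\le2E\big|E[h(S_n)\mid\cG]-Eh(S_n)\big|\le16\rho_n(\cG).
\]
Put $\psi(x)=Eh(x+S_{n-1})$, so that $E[h(S_n)\mid T_i]=E[\psi(X_i)\mid T_i]$. The centered square integrable functions of the individual $T_i$ form $n$ orthogonal subspaces of $L^2(\cG)$. By Bessel's inequality,
\begin{equation}\label{bessel}
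n\Var E[\psi(X)\mid T]\le16\rho_n(\cG).
\end{equation}
We apply this to $h_0(x)=E\exp(-(x-S_{n-1})^2/2)$ and $h_1=h_0'$, both of which are admissible. If $f$ is the characteristic function of $X$, the corresponding functions are
\[
\psi_0(x)=\int\cos(tx)\,w(t)\,dt,\qquad\psi_1=\psi_0',\qquad\text{where }w(t)=|f(t)|^{2(n-1)}\varphi(t).
\]
For $|t|\le1$ we have $1-|f(t)|^2\le2E(1-\cos tX)\le4B/n\le1/2$, and so $w(t)\ge\varphi(1)e^{-8B}$. Also $\int_{-1}^1(1-\cos tx)\,dt\ge c\,\xi(x)^2$ and $w\le\varphi$. Therefore
\[
ce^{-8B}\xi(x)^2\le\psi_0(0)-\psi_0(x)\le2\xi(x)^2.
\]
Condition the left inequality on $T$ and take second moments. Bounding the variance by (\ref{bessel}) and the mean by the right inequality, we get
\begin{equation}\label{q}
nEq^2\le Ce^{16B}\big(\rho_n(\cG)+B^2/n\big).
\end{equation}
Finally, $\|\psi_1\|\le C$ and $|\psi_1'(0)|=\int t^2w(t)\,dt\ge ce^{-8B}$. By (\ref{taylor}),
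\[
\psi_1'(0)^2\Var g\le2\Var E[\psi_1(X)\mid T]+CEq^2.
\]
Together with (\ref{bessel}) and (\ref{q}), this proves (\ref{low}). \hfill$\Box$

\medskip
\textbf{Lemma 2.9}. {\sl In Lemma 2.8 let $F$ be fixed and non-degenerate, and allow the marks to depend on $n$. Write $\cG_n$ for their $\sigma$-field and $A_n(K)$ for the value of $A$ at $\lambda=\lambda(n/K)$. Then each of $\rho_n(\cG_n)\to0$ and $\Delta_n(\cG_n)\to0$ holds if and only if $A_n(K)\to0$ for every $K\ge1$.}

\textbf{Proof.} Here $B=K$, so $\rho_n(\cG_n)\to0$ implies $A_n(K)\to0$ by (\ref{low}).

For the converse, let $m$ be a median of $X$ and $\bar X=\lambda\xi(X/\lambda)$. For large $\lambda$, $m$ is a median of $\bar X$, and $\Var\bar X\ge c$ by non-degeneracy. Since $|E\bar X-m|\le(\Var\bar X)^{1/2}$, it follows that $E\bar X^2\le C\Var\bar X$. Thus $n\Var\xi(X/\lambda(n/K))\ge cK$ for large $n$, with $c$ independent of $K$. If $A_n(K)\to0$ for every $K$, then (\ref{up}) gives $\limsup_n\Delta_n(\cG_n)\le CK^{-1/2}$. Let $K\to\infty$ and use (\ref{rho}). \hfill$\Box$

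\medskip
The next two lemmas use the assumptions of Theorem 2.5. We drop the index $n$ from $u,p,s,W,r$. Under (\ref{DA}) the following facts are standard (see Feller 1971, Sections VIII.9 and XVII.5): $S_n/s$ converges in law to $\Phi$, and, as $x\to\infty$ and $t\to0$,
\begin{equation}\label{facts}
x^2L(x)\sim V(x),\qquad E[|X|;|X|>x]=o(xL(x)),\qquad1-|f(t)|^2\sim L(1/|t|).
\end{equation}
In particular, $L$ is regularly varying with index $-2$, $c\sqrt n\le s=o(n)$, and $nE[|X|;|X|>\varepsilon s]=o(s)$ for every $\varepsilon>0$.

Represent $X_i=(1-I_i)Y_i+I_iZ_i$ with all $I_i,Y_i,Z_i$ independent. Here $I_i$ is Bernoulli$(p)$, $Y_i$ has the law of $X$ given $X\le u$, and $Z_i$ has the law of $Z$. Put
\[
N=\sum_{i\le n}I_i,\qquad H=\sum_{i\le n}I_iZ_i,\qquad R_m=\sum_{i\le m}Y_i,\qquad\nu=EY_1=-\frac{pEZ}{1-p}.
\]
Then $\nu\to0$ and $u\to x_F>0$. Hence, for large $n$, $Z\ge c$ and $Z\le Z-\nu\le(1+o(1))Z$ uniformly. Moreover,
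\begin{equation}\label{W}
sW=H+(n-N)\nu=\sum_{i\le n}\big(I_i(Z_i-\nu)-E[I_i(Z_i-\nu)]\big).
\end{equation}
Primes on random variables denote independent copies.

\medskip
\textbf{Lemma 2.10}. {\sl Under the assumptions of Theorem 2.5, $r\to0$ and, for large $n$,
\begin{equation}\label{rlow}
sr\ge c\min(np,\sqrt{np}).
\end{equation}
If $m=m_n\le n$ and $m/n\to1$, then $(R_m-m\nu)/s$ converges in law to $\Phi$.}

\textbf{Proof.} Split the summands of (\ref{W}) according to whether $Z_i\le s$. By (\ref{CE}) with $K=1$ and (\ref{facts}),
\[
E|W|\le\frac Cs\big(npE[Z^2;Z\le s]\big)^{1/2}+\frac{Cn}sE[X;X>s]\to0.
\]
Hence $r\to0$. Splitting $Y_i$ at $|Y_i|=s$ in the same way gives $E|R_j-j\nu|\le Cs\sqrt{j/n}$ for $j\le n$. Now
\[
R_n-n\nu=S_n-sW+\sum_{i\le n}I_i(Y_i-\nu),
\]
and the last sum has $L^1$ norm at most $CsE\sqrt{N/n}\le Cs\sqrt p$. This proves the asymptotic normality for $m=n$. Removing $n-m=o(n)$ centered terms changes the sum by $o(s)$ in $L^1$, which gives the general case.

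The variable $s(W-W')$ is a sum of $n$ independent symmetric terms, the $i$-th of absolute value at least $c|I_i-I_i'|$. For independent uniform signs $\varepsilon_i$, the Paley--Zygmund inequality gives
\[
P\Big(\Big|\sum\varepsilon_ix_i\Big|\ge\tfrac12\Big(\sum x_i^2\Big)^{1/2}\Big)\ge\frac3{16}.
\]
Let $J=\sum|I_i-I_i'|$, which is binomial $(n,2p(1-p))$. Conditioning on the absolute values of the terms and using $\sqrt J\le\sqrt n\le Cs$, we get $sr\ge cE\sqrt J$. By H\"older's inequality,
\[
E\sqrt J\ge\frac{(EJ)^{3/2}}{(EJ^2)^{1/2}}\ge\frac{EJ}{\sqrt{1+EJ}},
\]
and (\ref{rlow}) follows. \hfill$\Box$

\medskip
Let $\mathbb G$ be the closed additive group generated by the differences of points in the support of $F$. It is either $\R$ or a lattice $d\mathbb Z$ with $d>0$. Put
\[
\ell=\max(1,sr),\qquad\Theta_m(x)=P(R_m\le x)-\Phi\Big(\frac{x-m\nu}s\Big).
\]

\textbf{Lemma 2.11}. {\sl Under the assumptions of Theorem 2.5 there are $\varepsilon_n\to0$ such that, for large $n$,
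\[
|\Theta_m(x+h)-\Theta_m(x)|\le\varepsilon_n\min\Big(\frac{\ell+|h|}s,1\Big)
\]
whenever $x\in\R$, $h\in\mathbb G$ and $n-np-n^{3/4}\le m\le n$.}

\textbf{Proof.} It suffices to treat an arbitrary sequence $m=m_n$ in this range. By Lemma 2.10, $\sup_x|\Theta_m(x)|\to0$. We therefore only need the bound $o((\ell+h)/s)$, uniformly in $x$ and in positive $h\in\mathbb G$.

Let $f_n$ and $\chi_n$ be the characteristic functions of $Y_1$ and $I_1(Z_1-\nu)$. Symmetrize the identity $X_1=Y_1+I_1(Z_1-\nu)-I_1(Y_1-\nu)$ and use $1-\cos(x_1+x_2+x_3)\le3\sum_j(1-\cos x_j)$. This gives
\[
\tfrac13(1-|f(t)|^2)\le(1-|f_n(t)|^2)+(1-|\chi_n(t)|^2)+4pE\min\big(t^2(Y_1-\nu)^2,1\big).
\]
For $|t|\le1$ the last term is at most $CpL(1/|t|)$. By (\ref{facts}) there is $\delta>0$ such that, for large $n$,
\begin{equation}\label{fn}
1-|f_n(t)|^2\ge\tfrac14L(1/|t|)-(1-|\chi_n(t)|^2),\qquad0<|t|\le\delta.
\end{equation}
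If $|t|\le1/(4\ell)$ and $r\le1/4$, then
\[
|\chi_n(t)|^{2n}=E\cos\big(ts(W-W')\big)\ge1-2\max(1,|t|s)\,r\ge\tfrac12,
\]
so $n(1-|\chi_n(t)|^2)\le1$. Since $1-\cos jx\le j^2(1-\cos x)$ for integers $j$, we obtain $n(1-|\chi_n(t)|^2)\le16K^2$ for $|t|\le K/\ell$ and every integer $K\ge1$. After decreasing $\delta$, Potter's bounds (Bingham et al. 1987, Theorem 1.5.6) give
\[
nL(s/|z|)=L(s/|z|)/L(s)\ge|z|/2,\qquad1\le|z|\le\delta s.
\]
Inserting these estimates in (\ref{fn}) and using $m\ge n/2$, we find
\begin{equation}\label{dom}
|f_n(z/s)|^m\le C_Ke^{-|z|/32},\qquad|z|\le s\min(\delta,K/\ell).
\end{equation}

By passing to subsequences, assume that $\ell\to\infty$ or that $\ell$ is bounded. In the bounded case (\ref{dom}) holds for all $|z|\le\delta s$, and we may replace $\ell$ by $1$ in what follows. Call the case \emph{exceptional} if $\ell=1$ and $\mathbb G=d\mathbb Z$. We claim that
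\begin{equation}\label{L1}
\int_{|z|\le Ks/\ell}\big|f_n(z/s)^me^{-izm\nu/s}-e^{-z^2/2}\big|\,dz\to0
\end{equation}
for $K=\pi/d$ in the exceptional case, and for every $K>0$ otherwise. The part with $|z|\le\delta s$ tends to zero by Lemma 2.10, (\ref{dom}) and dominated convergence. The rest is eventually empty if $\ell\to\infty$. If $\ell=1$, then $\sup_{\delta\le|t|\le K}|f(t)|<1$ and $|f_n-f|\le2p$, so $|f_n|^m$ is exponentially small in $n$ on this set. As $s=o(n)$, (\ref{L1}) follows.

Consider a non-exceptional case, and note that $s/\ell\to\infty$. Let $w$ be continuous and integrable, with compactly supported Fourier transform. Fourier inversion and (\ref{L1}) yield
\[
\sup_x\Big|\frac s\ell\,Ew\Big(\frac{R_m-x}\ell\Big)-\varphi\Big(\frac{x-m\nu}s\Big)\int w\Big|\to0.
\]
The indicator of $(0,a]$ lies between two such functions whose integrals are arbitrarily close to $a$ (Selberg's functions; see Vaaler 1985). As in the local limit theorem of Stone (1965), we conclude that, for each $a>0$,
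\begin{equation}\label{loc}
\sup_x|\Theta_m(x+a\ell)-\Theta_m(x)|=o(\ell/s).
\end{equation}
Cut $(x,x+h]$ into intervals of length $a\ell$ and one shorter interval. By (\ref{loc}), the law of $R_m$ and the approximating normal law each give the shorter interval mass at most $(a+o(1))\ell/s$. Hence
\[
|\Theta_m(x+h)-\Theta_m(x)|\le o(1)\,h/s+(a+o(1))\,\ell/s.
\]
Since $a$ is arbitrary, this is the required bound.

In the exceptional case, the lattice inversion formula and (\ref{L1}) show that $(s/d)P(R_m=x)-\varphi((x-m\nu)/s)\to0$ uniformly on the coset of $d\mathbb Z$ carrying $R_m$. Thus (\ref{loc}) holds with $a=d$. As $h\in d\mathbb Z$, no shorter interval occurs, and summation finishes the proof. \hfill$\Box$

\medskip
We prove Theorem 2.3 first, because Theorem 2.1 uses it. Both proofs need the following consequence of the definition of $\rho_n$. If every event in $\cG$ differs from some event in $\cG'$ by a set of probability at most $\varepsilon$, then
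\begin{equation}\label{comp}
\rho_n(\cG)\le\rho_n(\cG')+\varepsilon.
\end{equation}

\textbf{Proof of Theorem 2.3.} Indices with $p_n=0$ give trivial $\sigma$-fields and can be discarded. Then $u_n\to x_F$. Apply Lemma 2.9 with $T=I(X>u_n)$ for (a) and $T=\max(X,u_n)$ for (b). Fix $K$, and put $\lambda=\lambda(n/K)$ and $D=\{X>u_n\}$.

On $D^c$ the variables $g$ and $q$ equal constants $\mu_1$ and $\mu_2$, with $n\mu_1^2\le n\mu_2\le K/(1-p_n)$. Hence $np_n\mu_1^2\to0$ and $n\mu_2^2\to0$. As $g-\mu_1$ vanishes off $D$, the Cauchy--Schwarz inequality gives
\[
(1-p_n)E[(g-\mu_1)^2;D]\le\Var g\le E[(g-\mu_1)^2;D].
\]
Thus $A_n(K)\to0$ if and only if $nE[g^2+q^2;D]\to0$.

If $x_F<\infty$, then $X$ is bounded on $D$, uniformly for large $n$. In this case $nE[g^2+q^2;D]$ and the expressions in (\ref{CN}) and (\ref{CE}) are all $O(np_n/\lambda^2)=o(1)$. If $x_F=\infty$, then eventually $0\le q\le g$ on $D$, and the condition reduces to $nE[g^2;D]\to0$. This is (\ref{CN}) for the first choice of $T$ and (\ref{CE}) for the second. Parts (a) and (b) follow.

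For (c), let $u_n^-=U(n/(2k_n))$ and $u_n^+=U(2n/k_n)$. At a level with exceedance probability $p$, the expression in (\ref{CE}) equals
\[
n\int_0^p\min\big(U(1/t)^2/\lambda^2,1\big)\,dt.
\]
If $x_F=\infty$, the integrand is nonincreasing near $0$, so the values at $u_n^-,u_n,u_n^+$ are within a factor $4$ of each other. If $x_F<\infty$, all three tend to zero. Thus (\ref{CE}) holds at all three levels or at none.

By Chebyshev's inequality, $P(u_n^-<M_n^{(k_n)}\le u_n^+)\to1$. On this event the $k_n$ largest observations coincide with the $k_n$ largest of the $\max(X_i,u_n^-)$. Therefore (\ref{comp}) gives
\[
\rho_n(\cM_{n,k_n})\le\rho_n(\cE_n(u_n^-))+o(1).
\]
On the same event the $k_n$ largest observations determine the number $N$ and the sum $H$ of the observations exceeding $u_n^+$. The conditional law of $S_n$ given $\cE_n(u_n^+)$ depends only on $(N,H)$. By (\ref{rho}) and (\ref{comp}),
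\[
\rho_n(\cE_n(u_n^+))=\rho_n(\sigma(N,H))\le\rho_n(\cM_{n,k_n})+o(1).
\]
Now (c) follows from (b). \hfill$\Box$

\medskip
\textbf{Proof of Theorem 2.1.} (i)$\Rightarrow$(ii). Since $p_n\to0$, the levels $u_n$ are bounded below. Fix $K\ge1$ and $0<\delta<1$, and let $\lambda=\lambda(n/K)$. For large $n$ the expression in (\ref{CE}) is at most $\delta^2np_n+nP(X>\delta\lambda)$. The second term tends to zero by (\ref{T}), because $nL(\delta\lambda)\le K/\delta^2$. Let $\delta\to0$ and apply Theorem 2.3(b).

(ii)$\Rightarrow$(iii). For $u_n=U(n/K)$ we have $nP(X>u_n)\le K\le nP(X\ge u_n)$. The vector $(\max(M_n^{(j)},u_n))_{j\le k}$ is $\cE_n(u_n)$-measurable, and equals $(M_n^{(j)})_{j\le k}$ unless $M_n^{(k)}<u_n$. By (\ref{comp}),
\[
\limsup_n\rho_n(\cM_{n,k})\le\limsup_nP(M_n^{(k)}<u_n)\le e^{-K}\sum_{j<k}\frac{K^j}{j!}.
\]
Let $K\to\infty$.

(iii)$\Rightarrow$(iv) is immediate.

(iv)$\Rightarrow$(i). Suppose that $p:=P(X>x)\ge\delta L(x)$ along a sequence $x\to\infty$, for some $\delta>0$. Along this sequence put
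\[
\varepsilon=\tfrac1{50},\quad n=\lfloor\varepsilon/L(x)\rfloor,\quad\xi_i=\xi(X_i/x),\quad\mu=E\xi_1,\quad y=x(n\mu+\tfrac12).
\]
Then $n\to\infty$, $\mu\to0$ and $\liminf np\ge\delta\varepsilon$. Both $nP(|X|>x)$ and $n\Var\xi_1$ are at most $\varepsilon$. Chebyshev's inequality and the union bound give
\[
P(S_n>y)\le5\varepsilon,\qquad P(M_n^{(k)}>x)\le\binom nkp^k.
\]
For each $k$-element set $J\subset\{1,\ldots,n\}$ consider the event
\[
\Big\{X_i>x\text{ for }i\in J,\quad|X_i|\le x\text{ for }i\notin J,\quad\sum_{i\notin J}(\xi_i-\mu)\ge-\tfrac14\Big\}.
\]
These events are disjoint, and each has probability at least $(1-17\varepsilon)p^k$. On each of them $M_n^{(k)}>x$ and, once $k\mu\le1/4$,
\[
S_n/x>k+(n-k)\mu-\tfrac14\ge n\mu+\tfrac12.
\]
It follows that
\[
\Cov\big(I(M_n^{(k)}>x),I(S_n>y)\big)\ge(1-22\varepsilon)\binom nkp^k.
\]
The right side has lower limit at least $(\delta\varepsilon)^k/(2\,k!)>0$, so (iv) fails for every $k$. \hfill$\Box$

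\medskip
\textbf{Proof of Corollary 2.2.} By (\ref{mda}), $nP(X>u_n(x))\to-\log G(x)$. Sufficiency and (\ref{joint}) follow from Theorem 2.1(ii) and the Poisson limit of the binomial law.

Conversely, suppose that $\Cov(I(M_n^{(1)}\le u_n(x)),I(S_n\le y))\to0$ uniformly in $y$ for each $x$ with $0<G(x)<1$. This covariance vanishes at $x=\pm\infty$, and between $x<x'$ it changes by at most $P(u_n(x)<M_n^{(1)}\le u_n(x'))$. Since $G$ is continuous, a finite grid of its quantiles shows that the convergence is uniform in $x$ as well. This is Theorem 2.1(iv) with $k=1$. \hfill$\Box$

\medskip
\textbf{Proof of Theorem 2.5.} By (\ref{W}),
\[
\Xi(y):=P\big(S_n\le sy\mid\cE_n(u)\big)-\Phi(y-W)=\Theta_{n-N}(sy-H).
\]
Let $\Xi'$ and $W'$ be formed from an independent copy $(N',H')$ of $(N,H)$. By Jensen's inequality, the left side of (\ref{exp}) is at most $E\sup_y|\Xi(y)-\Xi'(y)|$.

Condition on $(N,H,N',H')$. If $N=N'=0$, then $\Xi=\Xi'$. The event $\max(N,N')>np+n^{3/4}$ has probability at most $2p/\sqrt n$ by Chebyshev's inequality, and on it we use $|\Xi-\Xi'|\le2$. In the remaining case assume by symmetry that $j=N'-N\ge0$, and put $m=n-N'$. Let $R^*$ be a sum of $j$ further independent copies of $Y_1$, and write $E^*$ for expectation over them. Then $\Xi'(y)=\Theta_m(sy-H')$ and
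\begin{equation}\label{split}
\Xi(y)=E^*\Theta_m(sy-H-R^*)+\Big[E^*\Phi\Big(y-W-\frac{R^*-j\nu}s\Big)-\Phi(y-W)\Big].
\end{equation}
We shall use the elementary bound
\begin{equation}\label{Phi}
|\Phi(y-w)-\Phi(y)+w\varphi(y)|\le\min(w^2,|w|).
\end{equation}
Adding the $j$ centered summands of $R^*-j\nu$ one at a time, we see that the bracket in (\ref{split}) has absolute value at most
\[
\frac js\,E\min\Big(\frac{(Y_1-\nu)^2}s,|Y_1-\nu|\Big)\le\frac{2j}s\,E\min\Big(\frac{(|X|+1)^2}s,|X|+1\Big)=o(1)\frac js.
\]
The two arguments of $\Theta_m$ differ by
\[
H+R^*-H'=s(W-W')+(R^*-j\nu).
\]
This number belongs to $\mathbb G$ almost surely, since $H+R^*$ and $H'$ are each sums of $N'$ points of the support of $F$. Also $E^*|R^*-j\nu|\le Cj$. Lemma 2.11 now gives, with a deterministic $o(1)$,
\[
\sup_y|\Xi(y)-\Xi'(y)|\le o(1)\Big(\frac\ell s+\min(|W-W'|,1)+\frac js\Big).
\]
Taking expectations and using $\ell/s\le r+1/s$, we obtain
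\[
E\sup_y|\Xi(y)-\Xi'(y)|\le o(1)\Big(r+\frac{P(N+N'>0)+E|N-N'|}s\Big)+\frac{4p}{\sqrt n}.
\]
Both $P(N+N'>0)$ and $E|N-N'|$ are at most $2\min(np,\sqrt{np})$, which is $O(sr)$ by (\ref{rlow}). The same inequality gives $r\ge cp\sqrt n/s$. Since $s=o(n)$, we have $p/\sqrt n=o(r)$, and (\ref{exp}) follows.

For the last assertion, $E\sup_y|\Phi(y-W)-E\Phi(y-W)|$ lies between $Q/2$ and $Q$, where
\[
Q=E\sup_y|\Phi(y-W)-\Phi(y-W')|=E\big[2\Phi(|W-W'|/2)-1\big].
\]
By concavity, $(2\Phi(1/2)-1)r\le Q\le r$. Since $2\Phi(1/2)-1>1/3$, the stated bounds follow from (\ref{exp}). \hfill$\Box$

\medskip
\textbf{Proof of Corollary 2.6.} Since $x_F>0$, (\ref{mda}) implies that $U$ is regularly varying with index $\gamma$ (de Haan and Ferreira 2006, Section 1.2). All moments of order less than $2$ are finite, so $\gamma\le1/2$. For $0<\varepsilon<1$ we have $U(1/p)\le u\le U(1/((1-\varepsilon)p))$, and hence $u\sim U(1/p)$. Karamata's theorem gives
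\begin{equation}\label{kar}
EZ^a=\frac1p\int_0^pU(1/t)^a\,dt\sim\frac{u^a}{1-a\gamma}\qquad(a>0,\ a\gamma<1).
\end{equation}
Whenever (\ref{CE}) holds, it follows from (\ref{exp}), (\ref{Phi}), $EW=0$ and $r\le2E|W|$ that
\begin{equation}\label{lin}
E\sup_y\big|P(S_n\le sy\mid\cE_n(u))-P(S_n\le sy)+\varphi(y)W\big|\le o(E|W|)+2E\min(W^2,|W|).
\end{equation}

(a) By (\ref{facts}), condition (\ref{T}) holds, so (\ref{CE}) holds by Theorems 2.1 and 2.3. Also $u=o(s)$, since $nP(X>\varepsilon s)\to0$ for every $\varepsilon>0$. From (\ref{W}) and (\ref{kar}),
\[
E|sW|^{3/2}\le C\,EN^{3/2}\,EZ^{3/2}=O(u^{3/2}).
\]
As $\min(w^2,|w|)\le|w|^{3/2}$, the right side of (\ref{lin}) is $o(u/s)$. Since $\{M_n^{(k)}\le u\}=\{N<k\}$, the difference in (a) equals $-\varphi(y)E[W;N<k]+o(u/s)$, uniformly in $y$. Finally,
\[
E[W\mid N]=\frac{(N-np)EZ}{(1-p)s},\qquad E[np-N;N<k]\to\frac{\tau^ke^{-\tau}}{(k-1)!},
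\]
and (\ref{kar}) with $a=1$ completes the proof of (a).

(b) Put $v=U(n)$. Then $v=o(s)$, because $nP(X\ge v)\ge1$. Karamata's theorem gives $nE[X;X>v]\le Cv$. As $\lambda(n/K)\sim s/\sqrt K$, the expression in (\ref{CE}) is $(K+o(1))\sigma_n^2/s^2+o(1)$. This proves the criterion.

For every fixed $b>1$ we eventually have $np>b$, so
\[
\liminf_n\frac{\sigma_n^2}{v^2}\ge\liminf_n\int_1^b\frac{U(n/t)^2}{U(n)^2}\,dt\ge\int_1^bt^{-2\gamma}\,dt\ge\log b.
\]
Thus $v=o(\sigma_n)$. Write $W=W^{(1)}+W^{(2)}$, where the two terms are the centered contributions to (\ref{W}) of $Z_i\le v$ and $Z_i>v$. Then $E|W^{(2)}|\le Cv/s=o(\sigma_n/s)$. The sum $sW^{(1)}$ has variance $(1+o(1))\sigma_n^2$ and independent summands bounded by $2v$. By Lindeberg's theorem, $sW^{(1)}/\sigma_n$ converges in law to $\Phi$, and it is bounded in $L^2$. If $\sigma_n/s\to0$, it follows that
\[
E|W|\sim\sqrt{\frac2\pi}\,\frac{\sigma_n}s,\qquad E\min(W^2,|W|)\le C\big(E(W^{(1)})^2+E|W^{(2)}|\big)=o\Big(\frac{\sigma_n}s\Big).
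\]
Hence (\ref{lin}) gives $\Delta_n(\cE_n(u))\sim\varphi(0)E|W|\sim\sigma_n/(\pi s)$.

If $\gamma<1/2$, then $nE[X^2;X>v]\le Cv^2=o(\sigma_n^2)$. Therefore $\sigma_n^2\sim npEZ^2$, and (\ref{kar}) applies with $a=2$. \hfill$\Box$

\section{The almost sure limit theorem}

The independence obtained above carries over to logarithmic averages along a single sample path, with no further condition on $F$.

\medskip
\textbf{Theorem 3.1}. {\sl Let $F$ be non-degenerate and satisfy (\ref{T}). Fix $k\ge1$, and let $D_n\in\cM_{n,k}$ and $y_n\in\R$ be arbitrary. Then
\begin{equation}\label{as}
\lim_{N\to\infty}\frac1{\log N}\sum_{n=k}^N\frac1n\Big(I(D_n,\,S_n\le y_n)-P(D_n)P(S_n\le y_n)\Big)=0\quad a.s.
\end{equation}
In particular, if (\ref{mda}) holds, $0<G(x)<1$ and $P(S_n\le y_n)\to\theta$, the logarithmic averages of $I(M_n^{(k)}\le u_n(x),\,S_n\le y_n)$ converge almost surely to the right side of (\ref{joint}). Relation (\ref{as}) also holds for $D_n\in\cM_{n,k_n}$ if $F$ is continuous, $k_n\to\infty$, $k_n/n\to0$ and (\ref{CE}) holds with $u_n=U(n/k_n)$.}

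\medskip
One lemma is needed. Its covariance bound is a known consequence of the decomposition of Hoeffding (1948); compare Dembo et al. (2001). The passage to almost sure convergence is the usual subsequence argument.

\medskip
\textbf{Lemma 3.2}. {\sl For each $n$ let $\eta_n$ be a symmetric Borel function of $X_1,\ldots,X_n$ with $|\eta_n|\le1$. Then
\[
\zeta_N:=\frac1{\log N}\sum_{n=1}^N\frac{\eta_n-E\eta_n}n\to0\quad a.s.
\]}

\textbf{Proof.} By symmetry, the components of order $j$ in the Hoeffding decomposition of $\eta_n$ have a common variance $v_j$. For $m\le n$,
\[
\Var E[\eta_n\mid X_1,\ldots,X_m]=\sum_{j\ge1}\binom mjv_j\le\frac mn\sum_{j\ge1}\binom njv_j=\frac mn\Var\eta_n.
\]
Hence $|\Cov(\eta_m,\eta_n)|\le\sqrt{m/n}$, and
\[
E\zeta_N^2\le\frac2{(\log N)^2}\sum_{m\le n\le N}m^{-1/2}n^{-3/2}\le\frac C{\log N}.
\]
For $N_j=\lceil e^{j^2}\rceil$ we get $\sum_jE\zeta_{N_j}^2<\infty$, so $\zeta_{N_j}\to0$ almost surely. Since $|\eta_n|\le1$ and $\log N_{j+1}/\log N_j\to1$, the whole sequence converges. \hfill$\Box$

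\medskip
\textbf{Proof of Theorem 3.1.} The indicator $I(D_n,\,S_n\le y_n)$ is a symmetric function of $X_1,\ldots,X_n$. By Lemma 3.2 it may be replaced in (\ref{as}) by its expectation. That expectation differs from $P(D_n)P(S_n\le y_n)$ by $o(1)$, by Theorem 2.1(iii) for fixed $k$ and by Theorem 2.3(c) for growing $k_n$. This proves (\ref{as}). The assertion under (\ref{mda}) follows in the same way from Corollary 2.2. \hfill$\Box$

\end{document}
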